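# Fastest Distributed Consensus on Two Fused Stars with at Least Two Branches Each: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jafarizadeh determined the edge weights that give the fastest distributed averaging on two symmetric stars with a common center, each star having at least two branches. We give a short, self-contained proof of his result. The sums and the alternating differences of consecutive terms of a cosine sequence form two vectors whose increments agree, up to sign, on every edge. The signs of these vectors bound the convergence factor of the proposed weights from above. Their equal increments bound the convergence factor of every other choice from below. The argument also proves uniqueness, and it covers every star of paths whose greatest branch length occurs at least twice.

**Keywords:** Distributed averaging, Optimal weights, Second largest eigenvalue modulus, Star networks, Rayleigh quotient

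## I. INTRODUCTION

In distributed averaging, each node of a network repeatedly replaces its value by a linear combination of that value and the values of its neighbors. The Fastest Distributed Consensus (FDC) problem asks which coefficients bring the nodes to their average most quickly. Xiao and Boyd [1] expressed it as a semidefinite program, whose objective is the Second Largest Eigenvalue Modulus (SLEM) of the weight matrix.

Exact solutions are known for special graphs. Boyd, Diaconis, Sun and Xiao [2] gave a self-contained solution of the related Markov chain problem on a path. Jafarizadeh [3] treated the Two Fused Star (TFS) network, in which $n_1\ge2$ paths of length $m_1$ and $n_2\ge2$ paths of length $m_2$ leave a common center. He found that the edges away from the center have weight $1/2$, and that one trigonometric equation determines the other weights and the SLEM. Jafarizadeh and Jamalipour [4] extended the derivation to any number of lengths, each occurring at least twice.

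The derivations in [3, 4] are the only ones we know. Both reduce the variables by symmetry [5], block diagonalize the weight matrix, and apply Cauchy interlacing. They then form the dual program, rewrite complementary slackness through Gram matrices, and solve two systems of recurrences by induction.

Here we replace these steps by a direct computation with two vectors on the original graph. The only tools are the Rayleigh principle and one identity, which is checked by comparing coefficients. The computation also controls the whole spectrum, whereas [3] supports convergence by numerically computed roots.

The formulas are due to [3], and several ingredients have precedents. Our lower bound is weak duality written out by hand, in the spirit of [2]. The two vectors correspond to the dual variables of [3], their equal increments to its equation (19), and our roots of unity to its Fourier basis. Dual variables are viewed as embeddings with constrained edge lengths in [6, 7]. Positive eigenvectors on the branches at a vertex are a classical tool for trees [8].

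Section II states the problem and the identity. Section III contains the proof and ends with the theorem and its extension. Section IV gives a numerical example, and Section V concludes.

## II. PRELIMINARIES

This section fixes the notation and presents the two tools.

### A. Distributed Consensus

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a tree with $n\ge2$ nodes. Give its edges real weights $w_{uv}$, of any sign. The weight matrix is $W=I-L$, where

$$(Lz)_u=\sum_{v:\{u,v\}\in\mathcal E}w_{uv}(z_u-z_v),\qquad Q_w(z):=z^*Lz=\sum_{\{u,v\}\in\mathcal E}w_{uv}|z_u-z_v|^2 .$$

The FDC problem is to minimize the convergence factor

$$\rho(w)=\|W-\mathbf 1\mathbf 1^T/n\|_2 .$$

We have $W^t\to\mathbf 1\mathbf 1^T/n$ exactly when $\rho(w)<1$, and then $\rho(w)$ is the SLEM.

Taking $W$ symmetric loses nothing on a tree. If $W^t\to\mathbf 1\mathbf 1^T/n$, then all row and column sums of $W$ equal one. Subtracting the column sums from the row sums, over the nodes on one side of an edge $\{u,v\}$, gives $W_{uv}=W_{vu}$.

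By the Rayleigh principle, $\rho(w)$ is the least number $\rho$ such that

$$Q_w(z)\ge(1-\rho)\|z\|^2\quad\text{for all } z\perp\mathbf 1, \tag{1-a}$$

$$Q_w(z)\le(1+\rho)\|z\|^2\quad\text{for all } z. \tag{1-b}$$

It makes no difference whether $z$ ranges over real or complex vectors. Equality in (1-a) or (1-b) forces $Lz=(1-\rho)z$ or $Lz=(1+\rho)z$, respectively.

### B. Ground State Identity

Let $A$ be a real symmetric matrix with $Ah=\mu h$, where $h$ is real and has no zero entry. Then, for every real $z$,

$$z^TAz-\mu\|z\|^2=\sum_{u<v}(-A_{uv})\,h_uh_v\left(\frac{z_u}{h_u}-\frac{z_v}{h_v}\right)^2. \tag{2}$$

Indeed, on the right the coefficient of $z_uz_v$ is $2A_{uv}$, and that of $z_u^2$ is $-\sum_{v\ne u}A_{uv}h_v/h_u=A_{uu}-\mu$. This is the well-known ground state representation; see, for example, [9].

## III. TWO FUSED STAR (TFS) NETWORK

In this section we define the candidate weights and the two vectors, and then prove the upper and lower bounds.

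### A. The Network and the Candidate Weights

The TFS network has a central node $0$ and, for $i=1,2$, has $n_i\ge2$ branches of length $m_i\ge1$. On a branch of length $m$, number the nodes $1,\dots,m$ outward and write $w_j$ for the weight of the edge $\{j-1,j\}$. The name of the branch is suppressed, but weights on different branches are independent variables.

Let $M=\max(m_1,m_2)$, and define $\theta$ by

$$n_1\tan(m_1\theta)+n_2\tan(m_2\theta)=2\cot(\theta/2),\qquad 0<\theta<\frac{\pi}{2M}. \tag{3}$$

On this interval the left side increases from $0$ to $\infty$, while the right side decreases from $\infty$. So $\theta$ exists and is unique. Put $s=\cos\theta\in(0,1)$.

On a branch of length $m$, set

$$c_j=\frac{\cos((m-j)\theta)}{\cos(m\theta)},\qquad j=0,\dots,m+1 .$$

Then $c_1-s=\sin\theta\tan(m\theta)$, and

$$1=c_0<c_1<\dots<c_m,\qquad c_{m+1}=c_{m-1},\qquad c_{j-1}+c_{j+1}=2sc_j\quad(1\le j\le m). \tag{4}$$

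The candidate weights are the positive numbers

$$\hat w_1=\frac{c_1-s}{c_1+1},\qquad \hat w_2=\dots=\hat w_m=\frac12 . \tag{5}$$

We write $\hat L$ for the matrix $L$ with these weights.

### B. Two Vectors with Equal Increments

Define $x,y\in\mathbf R^{\mathcal V}$ by $x_0=0$, $y_0=2$ and, on each branch,

$$x_j=c_j+c_{j-1},\qquad y_j=(-1)^j(c_j-c_{j-1}),\qquad j=1,\dots,m. \tag{6}$$

By (4), $x$ is positive away from the center, and $y$ has strictly opposite signs at the two ends of every edge. Moreover,

$$x_j-x_{j-1}=(-1)^j(y_j-y_{j-1}), \tag{7}$$

since both sides equal $c_1+1$ for $j=1$ and $c_j-c_{j-2}$ for $j\ge2$. Consequently,

$$Q_w(x)=Q_w(y)\quad\text{for every choice of weights } w. \tag{8}$$

To apply $\hat L$ to these vectors, put $f_j=\hat w_j(x_j-x_{j-1})$ for $1\le j\le m$, and $f_{m+1}=0$. Thus $f_1=c_1-s$, and $f_j=(c_j-c_{j-2})/2$ for $2\le j\le m+1$. By (4),

$$f_j=c_j-sc_{j-1},\qquad f_{j+1}=sc_j-c_{j-1}\qquad(1\le j\le m).$$

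Subtracting and adding these equations gives, at every noncentral node,

$$(\hat Lx)_j=f_j-f_{j+1}=(1-s)x_j, \tag{9-a}$$

$$(\hat Ly)_j=(-1)^j(f_j+f_{j+1})=(1+s)y_j. \tag{9-b}$$

At the center, each branch contributes $f_1=\sin\theta\tan(m\theta)$ to $\hat Ly$. So (3) gives

$$(\hat Ly)_0=2\sin\theta\cot(\theta/2)=(1+s)y_0. \tag{9-c}$$

### C. Determination of the Optimal Weights

*Upper bound.* Apply (2) with $A=\hat L$, $h=y$ and $\mu=1+s$. Only edges contribute to the sum, and on an edge $-A_{uv}>0$ and $y_uy_v<0$. Hence $Q_{\hat w}(z)\le(1+s)\|z\|^2$ for every real $z$.

Now let $A$ be $\hat L$ with the central row and column deleted. By (9-a) and $x_0=0$, the restriction of $x$ is a positive eigenvector of $A$ with eigenvalue $1-s$. So (2) gives $Q_{\hat w}(z)\ge(1-s)\|z\|^2$ whenever $z_0=0$. For any real $z\perp\mathbf 1$, it follows that

$$Q_{\hat w}(z)=Q_{\hat w}(z-z_0\mathbf 1)\ge(1-s)\|z-z_0\mathbf 1\|^2\ge(1-s)\|z\|^2 .$$

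By (1), $\rho(\hat w)\le s$.

*Lower bound.* Let $w$ be arbitrary and put $\rho=\rho(w)$. For $i=1,2$, multiply $x$ on the $n_i$ branches of the $i$-th star by the $n_i$-th roots of unity, one root per branch. Call the resulting vector $\tilde x$. Since $n_i\ge2$, these roots sum to zero, so $\tilde x\perp\mathbf 1$. Also $\|\tilde x\|=\|x\|$, and $Q_w(\tilde x)=Q_w(x)$ because $x_0=0$. Therefore (1) and (8) give

$$(1-\rho)\|x\|^2\le Q_w(\tilde x)=Q_w(y)\le(1+\rho)\|y\|^2. \tag{10}$$

For the weights $\hat w$, equations (8) and (9), with $x_0=0$, give

$$(1-s)\|x\|^2=(1+s)\|y\|^2. \tag{11}$$

Subtracting (11) from (10) yields $(s-\rho)(\|x\|^2+\|y\|^2)\le0$. Thus $\rho\ge s$.

*Uniqueness.* If $\rho=s$, then (11) forces equality throughout (10). Hence $L\tilde x=(1-s)\tilde x$ and $Ly=(1+s)y=\hat Ly$. Summing $Ly=\hat Ly$ over the nodes $j,\dots,m$ of a branch leaves

$$w_j(y_j-y_{j-1})=\hat w_j(y_j-y_{j-1}).$$

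As $y_j\ne y_{j-1}$, we conclude that $w=\hat w$.

We have proved the following theorem.

*Theorem 1.* Let $m_1,m_2\ge1$ and $n_1,n_2\ge2$, and let $\theta$ be given by (3). Among all real edge weights on the TFS network, the weights (5) are the unique solution of the FDC problem. The optimal SLEM is $s=\cos\theta<1$. The second largest and the smallest eigenvalues of the optimal weight matrix are $s$ and $-s$.

### D. Agreement with the Original Formulas

By the sum-to-product formulas, the central weight on a branch of length $m$ is

$$\hat w_1=\frac{\sin\theta\,\sin(m\theta)}{\cos((m-1)\theta)+\cos(m\theta)}=\frac{\sin(\theta/2)\sin(m\theta)}{\cos((m-\frac12)\theta)}=\frac{(1-s)\sin(m\theta)}{\sin(m\theta)-\sin((m-1)\theta)} .$$

This is equation (39) of [3]. Equation (41) of [3], in an unknown $\phi$, reads

$$\left(\frac2{n_1}\cot(m_1\phi)\cot\frac\phi2-1\right)\left(\frac2{n_2}\cot(m_2\phi)\cot\frac\phi2-1\right)=1. \tag{12}$$

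For $0<\phi<\pi/(2M)$, put $a_i=n_i\tan(m_i\phi)\tan(\phi/2)>0$. Then (12) says $(2-a_1)(2-a_2)=a_1a_2$, that is, $a_1+a_2=2$, which is (3). So $\theta$ is the least positive root of (12).

For $\pi-\theta\le\phi<\pi$, both $\cot(m_i\phi)$ are negative. Both factors in (12) are then below $-1$, so there is no root. Hence $s$ is the maximum of $|\cos\phi|$ over the roots of (12) in $(0,\pi)$, which is how [3] specifies the SLEM.

### E. Other Star Networks

*Corollary 1.* Consider a star of paths in which the greatest branch length $M$ occurs at least twice. The conclusions of Theorem 1 hold, with the left side of (3) replaced by the sum of $\tan(m\theta)$ over all branches.

*Proof.* Only the construction of $\tilde x$ changes. It requires one multiplier of modulus one per branch, chosen so that $\tilde x\perp\mathbf 1$.

By (9-a), the sum of $x$ over a branch of length $m$ is $\sigma_m=\sin\theta\tan(m\theta)/(1-s)$, so $0<\sigma_m\le\sigma_M$. Set aside two longest branches. Give the others multipliers $\pm1$ in turn, each opposing the sign of the running total, so that their final total $T$ satisfies $|T|\le\sigma_M$. Give the two remaining branches conjugate multipliers of modulus one and real part $-T/(2\sigma_M)$. The sum is then zero. ∎

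In particular, $n_1=1$ is allowed when $m_1\le m_2$ and $n_2\ge2$.

Some restriction is necessary. For $n_1=n_2=1$, $m_1=1$ and $m_2=2$, the network is a path on four nodes. Constant weights $1/2$ give the SLEM $\cos(\pi/4)$. This is smaller than $\cos\theta$, because (3) has $\theta<\pi/4$.

## IV. NUMERICAL EXAMPLE

For $(m_1,n_1,m_2,n_2)=(3,4,4,3)$, equation (3) gives $\theta\approx0.3028$ and $s\approx0.9545$, matching Table 2 of [3]. The central weights are about $0.164$ on the short branches and $0.289$ on the long ones. By Theorem 1 the smallest eigenvalue is about $-0.9545$, so the entry $-0.9445$ in Table 1 of [3] appears to be a misprint.

## V. CONCLUSION

For $n_1,n_2\ge2$, the solution of the FDC problem on the TFS network follows from the two vectors (6). Their signs confine the nontrivial eigenvalues of the candidate matrix to $[-s,s]$, and their equal increments show that all other weights do worse. The same proof works whenever the greatest branch length is repeated. We have not determined the optimum for stars with a single longest branch.
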